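# Number partitioning as a table of rounded energies: quadratic memory or exponentially many look-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low lying spectrum of random number partitioning resembles that of a random energy model, and this has been proposed as the reason why heuristics fail. We test the proposal for $N$ independent uniform weights and for algorithms that look up the energies of configurations of their choice, rounded to a fixed number $b$ of significant binary digits. Computation between look-ups is free, but the memory carried from one look-up to the next is limited. We prove that with $cN^2$ bits of memory, for a small constant $c>0$, every such algorithm needs exponentially many look-ups to come near the ground state energy. With $O(N^2)$ bits and $b\ge 8$, polynomially many look-ups suffice. For algorithms that may also evaluate and compare partial sums we prove a weaker bound that covers higher energies as well: reaching energy $2^{-B}$ with $S$ bits takes $2^{\Omega(B^2/S)}$ queries, for $S$ between the orders $B\log N$ and $B^2/\log N$.

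## 1. Introduction

In the random energy model (REM) [1] the energies of different configurations are independent. A search for a low energy can only open the entries of the energy table one after the other. Bauke, Franz and Mertens [2] conjectured that the number partitioning problem (NPP) is locally a REM, with independent neighbouring levels and uncorrelated configurations. For the lowest energies the Poisson statistics had been established in [3], and the conjecture was proved in [4].

The authors of [2] also drew an algorithmic conclusion: the low part of the landscape gives a search no guidance, and this explains the failure of heuristics. That conclusion does not follow from the limit theorems, which concern a fixed number of levels. The whole table is a function of $N$ numbers, and an algorithm that has seen many entries may be able to infer others.

We show that, for a table of rounded energies, the answer depends on memory. An algorithm that keeps at most $cN^2$ bits needs exponentially many look-ups, as it would in a REM, although the rate we prove is much smaller. An algorithm that keeps $O(N^2)$ bits can use each generation of low lying configurations to find a lower one, and needs polynomially many. The lower bound is unconditional. It assumes nothing about the locality or stability of the algorithm.

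The best known polynomial time method for the random NPP reaches energy $2^{-\Theta(\log^2N)}$ [5]. Lower bounds are known for algorithms that are stable under perturbation of the weights [6], for algorithms of low coordinate degree [7], and for all polynomial time algorithms if certain lattice problems are hard [8]. These results are not comparable with ours, which restrict the access to the weights instead. Counting queries alone cannot give an exponential bound, because subset sum has linear decision trees of polynomial depth [9, 10].

A dichotomy between quadratic memory and exponential time was first proved by Raz [11], for learning parities from random examples. For adaptive queries the closest results concern convex optimisation. Marsden, Sharan, Sidford and Valiant [12] showed that it costs memory to produce many independent queries that are almost orthogonal to hidden data. Blanchard [13] nested this argument over many depths; see also Yu and Blanchard [14]. We use both ideas, together with the union bound over memory states of Borodin and Cook [15]. In [12–14] the instances and their oracles are designed for the proof. Here both are given, and the hidden data are the digits of a single vector. The new steps are a general position property that holds for all sets of low lying configurations of small linear rank, and an argument that adds up the memory costs of different scales.

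Section 2 defines the model and states the results. In section 3 we prove the general position property, and in section 4 we analyse the sequence of scales that a search must pass. Section 5 proves the exponential lower bound. Section 6 treats queries to partial sums, and section 7 gives the algorithm with quadratic memory.

## 2. The number partitioning problem

Let $a=(a_1,\dots,a_N)$ be uniform in $[0,1)^N$. For $v\in\mathbb Z^N$ write $\hat v=v/\sqrt N$. The energy of a configuration $\sigma\in\{\pm1\}^N$ is

$$E(\sigma)=|\hat\sigma\cdot a|. \tag{1}$$

The ground state energy $E_1$ is of order $2^{-N}$ [3]. Throughout, $N$ is sufficiently large, $\log$ has base 2, $|\cdot|$ is the Euclidean norm, and $P_U$ is the orthogonal projection onto $U$.

Let $G$ be the set of floating point numbers with $b\ge1$ significant digits. It consists of $0$ and of all numbers $\pm m2^e$ of modulus at least $2^{-N^2}$, where $m$ and $e$ are integers and $2^{b-1}\le m<2^b$. Each octave contains at most $2^{b-1}$ points of $G$, and $[-N,N]$ contains fewer than $2^bN^3$. Rounding is defined by

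$$\operatorname{fl}(x)=\max\{\tau\in G:\tau\le x\},\qquad |\operatorname{fl}(x)-x|\le2^{1-b}|x|+2^{-N^2}. \tag{2}$$

The precision is relative, so an exponentially small energy is seen as accurately as a large one.

A *query* is a nonzero vector $v\in\mathbb Z^N$, and its *answer* is $\operatorname{fl}(\hat v\cdot a)$. An algorithm with *memory* $S$ and $T$ queries has at most $2^S$ states. At step $t=1,\dots,T$ it asks a query that depends on $t$ and on its state. Its next state depends on $t$, the state and the answer. The final state determines the output configuration. All these functions are arbitrary. A randomised algorithm is a random choice of such an algorithm, independent of $a$, so random bits cost no memory.

A *table algorithm* asks only configurations $v\in\{\pm1\}^N$. Local search, simulated annealing, tabu search and genetic algorithms are table algorithms when their decisions use rounded energies. Put

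$$\delta=10^{-4}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le b\le cN$. A table algorithm with*

$$S\le cN^2\quad\text{and}\quad T\le2^{cN/b}$$

*outputs a configuration with $E(\sigma)\le2^{-(1-\delta/2)N}$ with probability at most $2^{-cN}$. This remains true if the algorithm may be chosen as a function of the first $\lceil(1-\delta)N\rceil$ binary digits of all the weights.*

The memory in Theorem 1 has room for a population of order $N$ configurations. By the last sentence, any preprocessing of the leading digits is free.

An *$L$-linear algorithm* may ask any nonzero $v\in\{-L,\dots,L\}^N$. Since (2) preserves signs, a 2-linear algorithm can compare two partial sums or two energies exactly.

**Theorem 2.** *For every integer $L\ge1$ there is $c>0$ with the following property. Let $0<B\le N$ and*

$$B(b+\log N)\le S\le cB^2/\log N .$$

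*An $L$-linear algorithm with memory $S$ and $T\le2^{cB^2/S}$ queries outputs a configuration with $E(\sigma)\le2^{-B}$ with probability at most $2^{-cB}$.*

The differencing method [5] and its complete version [16] are 2-linear, with $b=1$ and $S=O(N\log N)$. Theorem 2 shows that every algorithm with these resources needs $2^{\Omega(N/\log N)}$ comparisons to find the ground state.

Both memory thresholds are close to the truth.

**Theorem 3.** *Let $b\ge8$ and let $n$ be an integer with $\log N\le n\le N$. There is a table algorithm with memory $O(n^2)$ and $O(Nn^7)$ queries whose output satisfies $E(\sigma)\le n^42^{-n}$ with probability $1-o(1)$. For $n=N$, with probability $1-o(1)$, it queries the ground state and its output satisfies $E(\sigma)\le1.02\,E_1$.*

The algorithm of Theorem 3 does exponential computation between its queries. Even so, it has no analogue in a REM, where $T$ look-ups reach energy $\eta$ with probability $O(T\eta)$ whatever the memory.

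Now fix $b\ge8$ and $A\ge9$, and allow $N^A$ queries. By Theorems 1 and 3, the memory that a table algorithm needs to reach energy $1.02E_1$ with probability $1/2$ is $\Theta(N^2)$. For $\log^2N\ll B\le N-5\log N$, the memory needed to reach energy $2^{-B}$ lies between $\Omega(B^2/\log N)$ and $O(B^2)$. This follows from Theorem 2 and from Theorem 3 with $n=\lceil B+4\log N\rceil$.

In proving the lower bounds we may assume that the algorithm is deterministic. We append its output as a last query, and from now on $T$ includes this step. Almost surely no $\hat\sigma\cdot a$ lies in $G$, and then the answer to $\sigma$ determines the answer to $-\sigma$. For Theorem 1 we may therefore assume that all queries have $\sigma_1=1$.

## 3. Low lying configurations

A query reveals something about the less significant digits of $a$ only if its value is close to a point of $G$. We call

$$\mu_a(v)=\operatorname{dist}(\hat v\cdot a,\,G) \tag{3}$$

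the *margin* of $v$. A configuration is *critical* if $\sigma_1=1$ and $\mu_a(\sigma)\le2^{-(1-\delta)N}$. Since $0\in G$, this includes the low lying configurations, up to a global spin flip.

In the local REM picture a few energetically adjacent configurations are nearly orthogonal. We need a version that holds for every choice an algorithm might make, and for a number of configurations proportional to $N$.

**Lemma 1.** *Let $b\le\delta N$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le2e^{-N/1000}$ on which the critical configurations have the following properties.*

(a) *If $\sigma^1,\dots,\sigma^m$ are linearly independent, $m\le\delta N$, and $P_i$ projects onto the span of the first $i$ of them, then*

$$\sum_{i=1}^m|P_{i-1}\hat\sigma^i|^2\le\frac m{200}. \tag{4}$$

(b) *If $U$ is a subspace of dimension $j$, with $1\le j\le\delta N/3$, then those with $|P_U\hat\sigma|^2\ge0.9$ have rank less than $3j$.*

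(c) *A set of them of rank $m\le\delta N$ has at most $2m$ elements.*

(d) *If $4m\le\delta N$, then any $4m$ of them include $m$ for which the vectors $\hat\sigma$ span a parallelepiped of volume at least $2^{-m}$.*

*Proof.* Let $\Omega$ be the event that (a) holds. If $\sigma$ is uniform on $\{\pm1\}^N$ and $g$ is a standard Gaussian vector, then for every subspace $V$

$$\mathbb E\,e^{|P_V\sigma|^2/4}=\mathbb E\,e^{\sigma\cdot P_Vg/\sqrt2}\le\mathbb E\,e^{|P_Vg|^2/4}=2^{(\dim V)/2}.$$

Apply this to $\sigma^m,\dots,\sigma^1$ in turn and use Markov's inequality. At most $2^{Nm+m^2/4}e^{-Nm/800}$ sequences violate (4).

A linearly independent sequence has a nonzero integer $m\times m$ minor. Conditioning on the weights outside this minor shows that $(\sigma^i\cdot a)_{i\le m}$ has density at most 1. All its members are therefore critical with probability at most

$$\bigl(2\sqrt N\,2^{-(1-\delta)N}\,2^bN^3\bigr)^m\le2^{-(1-3\delta)Nm}.$$

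For $m\le\delta N$ the product of the two bounds is at most $e^{-Nm/1000}$. Summing over $m$ bounds $\mathbb P(\Omega^c)$. We deduce the other statements from (a).

(b) Suppose that $m=3j$ such configurations are independent, and let $e_1,\dots,e_m$ be their Gram–Schmidt basis. Then $\hat\sigma^i\cdot e_i\ge1-|P_{i-1}\hat\sigma^i|^2$ and $\hat\sigma^i\cdot e_i\le|P_Ue_i|+\sqrt{0.1}$. Since $\sum_i|P_Ue_i|^2\le j$, we get the contradiction

$$0.995\,m\le\sqrt{jm}+\sqrt{0.1}\,m<0.9\,m .$$

(c) We use induction on $m$. Choose a basis from the set, one element at a time, and let $V$ be the current span. If some element outside $V$ has $|P_V\hat\sigma|^2\ge0.1$, choose it and call the step *short*. Otherwise choose any element outside $V$ and call the step *long*. By (4) there are at most $m/20$ short steps.

A *phase* consists of a long step and the short steps that directly follow it. Suppose a phase of $j$ steps enlarges $V$ to $V'$, and put $U=V'\cap V^\perp$. Because the phase began with a long step, every element of the set in $V'\setminus V$ has $|P_U\hat\sigma|^2>0.9$.

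If $j=1$, there is only one such element. Two of them would be independent and have $|\hat\sigma\cdot\hat\sigma'|\ge0.8$, contrary to (4).

The phases with $j\ge2$ have total length at most $m/10$. In each of them the elements of $V'\setminus V$ have rank less than $3j<m$ by (b), so by induction there are at most $6j$. The whole set has at most $m+6m/10\le2m$ elements.

(d) By (c) we can choose $2m$ independent configurations. By (4) at least $m$ of the vectors $\hat\sigma^i$ have distance at least $1/2$ from the span of their predecessors. Deleting the others can only increase these distances. ∎

## 4. Scales

We divide the digits of the weights into blocks of length $d$. Given integers $j_0\ge0$ and $d,p\ge1$, put

$$q=2^d,\qquad\rho_l=2^{-j_0}q^{-l}\qquad(l=0,\dots,p). \tag{5}$$

An *$l$-cube* is a dyadic subcube of $[0,1)^N$ of side $\rho_l$. The algorithm may depend on the 0-cube that contains $a$. We call a set $F$ *$\beta$-thin at scale $l$* if, within each $(l-1)$-cube, it meets at most a fraction $\beta$ of the $l$-cubes. If $F_l$ is $\beta$-thin at scale $l$ for each $l\in J$, successive conditioning gives

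$$\mathbb P\Bigl(\bigcap_{l\in J}F_l\Bigr)\le\beta^{|J|}. \tag{6}$$

The idea of the lower bounds is as follows. An algorithm that knows nothing about the $l$-th block of digits must make many queries of margin $\rho_{l-1}$ for each query of margin $\rho_l$. If it does much better, it has information on that block in its memory. A fast algorithm has to do better at most scales. We show that there is then a single moment at which it does better at a positive fraction of all scales, and we use (6) to add up the costs.

It is convenient to restart the algorithm from its initial state after step $T$. The queries then form a periodic sequence indexed by $\mathbb Z$. A *node* is a pair consisting of a time modulo $T$ and a state. There are at most $T2^S$ nodes, and a node together with $a$ determines all later queries.

In the next lemma, $W_l(I)$ will measure the number of queries of margin about $\rho_l$ in the time interval $I$.

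**Lemma 2.** *Let $W_0\ge W_1\ge\dots\ge W_p\ge0$ be functions on the finite intervals of $\mathbb Z$. Suppose that each is invariant under translation by $T$, increasing, subadditive over adjacent intervals, and at most 1 on single points. Let $k\ge2$. Call the scale $l\in\{1,\dots,p\}$ cheap at $t$ if some interval $I$ of length at most $2T$ that begins at $t$ satisfies*

$$W_l(I)\ge k\quad\text{and}\quad W_{l-1}(I)\le5k. \tag{7}$$

*If $W_p([1,T])\ge k$ and $T\le2^{p/16}$, then there is a time at which at least $p/4$ scales are cheap.*

*Proof.* We construct $T$-periodic partitions $\Pi_p,\dots,\Pi_0$ of $\mathbb Z$ into intervals, called cells. The cells of $\Pi_p$ are the periods. To obtain $\Pi_{l-1}$, cut each cell of $\Pi_l$ into as many pieces with $W_{l-1}\ge k$ as possible. An uncut cell is its own only piece.

Every cell of $\Pi_{l-1}$ has $W_{l-1}<2k+1$. Indeed, its shortest initial segment with $W_{l-1}\ge k$ has $W_{l-1}<k+1$, and the rest has $W_{l-1}<k$ by maximality.

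Write $C^+$ for the cell after $C$. Suppose that $C\in\Pi_l$ and that $C^+$ is uncut. Then $l$ is cheap at every $t$ in the last piece of $C$, because the interval from $t$ to the end of $C^+$ has $W_l\ge k$ and $W_{l-1}<4k+2\le5k$.

We record some of these cheap scales by integer heights $h$. The cells of $\Pi_p$ have height 0. In passing from $\Pi_l$ to $\Pi_{l-1}$, each piece first inherits the height of its cell. Then, simultaneously for all $C\in\Pi_l$, we raise the last piece of $C$ by 1 if

$$C^+\text{ is uncut}\quad\text{and}\quad h(C^+)\ge h(C).$$

The height of a cell is thus a lower bound for the number of cheap scales at each of its points.

Neighbouring heights always differ by at most 1. To see that this is preserved, let $X,X^+$ be neighbouring pieces of which exactly one is raised. If it is $X$, then $h(X^+)\ge h(X)$ before the raise. If it is $X^+$, and both come from the same cell, their heights were equal. In the remaining case $X^+$ is both the first and the last piece of its cell, so that cell is uncut. Since $X$ was not raised, $h(X^+)<h(X)$ before the raise.

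Let $\Phi_l$ be the sum of $2^{h(C)}$ over one period of $\Pi_l$. Let $\Psi_l$ be the same sum restricted to the cells with $h(C^+)\ge h(C)$. For each such cell, either $C^+$ is cut or the last piece of $C$ is raised, and either event adds at least $2^{h(C)}$. Hence $\Phi_{l-1}\ge\Phi_l+\Psi_l$.

Such cells exist by periodicity. After one of them, $C$, the heights start at no more than $h(C)+1$ and decrease strictly up to and including the next one. Hence $\Phi_l\le4\Psi_l$, and so $\Phi_0\ge(5/4)^p$. A period has at most $T$ cells. Some cell of $\Pi_0$ therefore has height at least $p\log(5/4)-\log T\ge p/4$. ∎

To apply Lemma 2 we must know that a successful run contains many queries of margin at most $\rho_p$.

**Lemma 3.** *Let $\rho=\rho_p$ and $\eta\le\rho/4$. Let $\mathcal E$ be the event that the algorithm queries a configuration with $E(\sigma)\le\eta$, while its queries of margin at most $\rho$ have rank less than $k$. For an $L$-linear algorithm,*

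$$\mathbb P(\mathcal E)\le q^{-p}+e^{-N/2}+k(2L\sqrt N)^k\,N^2\eta/\rho. \tag{8}$$

*For a table algorithm with $b\le\delta N$, $k\le\delta N/3$ and $\rho\le2^{-(1-\delta)N}$,*

$$\mathbb P(\mathcal E)\le q^{-p}+e^{-N/2}+\mathbb P(\Omega^c)+20k^2\,N^2\eta/\rho. \tag{9}$$

*Proof.* Put $\zeta=\rho/N^2$ and $a^*=a+\zeta g$, where $g$ is an independent standard Gaussian vector. The laws of $a$ and $a^*$ differ by at most $N\zeta$ in total variation. The two points fail to share a 0-cube with probability at most $N\zeta2^{j_0}$. Also $\mathbb P(|g|>2\sqrt N)\le e^{-N/2}$. At the cost of the first two terms in (8) and (9), it therefore suffices to bound the probability that $\mathcal E$ occurs for the input $a^*$, the 0-cubes agree, and $|g|\le2\sqrt N$. In this case $|\hat v\cdot(a^*-a)|<\rho/4$ for every query.

Call a query *open* if $\mu_a(v)\le\rho/2$. Consider the run of the algorithm chosen for $a$ in which open queries are answered using $a^*$ and all others using $a$. On the event in question this is the true run on $a^*$. Its open queries have $\mu_{a^*}\le\rho$, so their rank is less than $k$. The successful configuration is open.

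Fix $a$, and let $0=V_0\subset V_1\subset\cdots$ be the successive spans of the open queries, with $\dim V_i=i$. Reveal the exact value $\hat v\cdot g$ of each open query. The history up to and including the query that creates $V_{i-1}$ determines $V_i$, if it exists. Given this history, the component of $g$ orthogonal to $V_{i-1}$ is standard Gaussian. So for each configuration with $\operatorname{dist}(\hat\sigma,V_{i-1})\ge\theta$, the conditional probability of $|\hat\sigma\cdot a^*|\le\eta$ is at most $\eta/(\theta\zeta)$.

The successful configuration lies in $V_i\setminus V_{i-1}$ for some $i<k$. An $i$-dimensional space contains at most $2^i$ configurations, since its vectors are determined by $i$ coordinates. Independent integer vectors span a volume of at least 1, so we may take $\theta=(L\sqrt N)^{-k}$. Summing over $i$ gives (8).

For (9), let $a\in\Omega$ and use instead the first $i$ with $|P_{V_i}\hat\sigma|^2\ge0.9$. The successful configuration is critical for $a$. By Lemma 1(b) and (c) there are at most $6k$ candidates for each $i$, and we may take $\theta=0.3$. ∎

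## 5. Table algorithms with small memory

We now prove Theorem 1. Let $C_0$ be a large absolute integer constant, and put

$$j_0=\lceil(1-\delta)N\rceil,\quad d=C_0b,\quad p=\Bigl\lfloor\frac{\delta N}{4d}\Bigr\rfloor,\quad k=8\Bigl\lfloor\frac{\delta N}{80}\Bigr\rfloor,\quad D=2^{b+3}d. \tag{10}$$

The constant $c$ is chosen after $C_0$. If it is small enough, then $b\le\delta N$, $dp\ge\delta N/8$ and $T\le2^{p/16}$. We use the weights

$$W_l(I)=\sum_{\sigma}\min\Bigl\{1,\frac{\rho_l}{\mu_a(\sigma)}\Bigr\}, \tag{11}$$

where the sum runs over the distinct queries made during $I$. They have the properties required in Lemma 2. The soft cutoff accounts for the information that many queries of moderate margin can give together.

Fix a node $u$ and follow the run from $u$ for $2T$ steps. Let $I_l$ be its longest initial segment with $W_{l-1}(I_l)\le5k$. Then $I_1\subseteq\dots\subseteq I_p$, and scale $l$ is cheap at $u$ exactly when $W_l(I_l)\ge k$.

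Very small answers have many possible exponents, and we cannot afford to specify them again at every scale. We record them once. Let $H_l$ be the list of those answers to queries in $I_l$ that have modulus at most $\rho_l$, in order of time and with repeated queries omitted. The corresponding queries have margin at most $2\rho_l\le\rho_{l-1}$, so $H_l$ has at most $5k$ entries.

The entries of $H_l$ of modulus at most $\rho_{l+1}$ form an initial part of $H_{l+1}$. Each other entry has at most $2^bd$ possible values. Given $H_{l+1}$, there are thus at most $(2^bd+2)^{5k}$ choices for $H_l$. The number of possible sequences $(H_1,\dots,H_p)$ is at most

$$D^{5kp}\,(2^bN^3)^{5k}. \tag{12}$$

**Lemma 4.** *Fix a node $u$, a scale $l$ and a list $H$. Let $F$ be the set of $a\in\Omega$ for which $l$ is cheap at $u$ and $H_l=H$. If $C_0$ is large enough, $F$ is $q^{-k/10}$-thin at scale $l$.*

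*Proof.* Write $\rho=\rho_{l-1}$ and $m=k/8$, and fix an $(l-1)$-cube $Q$ with centre $z_Q$. The algorithm is the same throughout $Q$. We may assume $q\ge32$.

Let $\gamma_{x,r}$ be the Gaussian measure with mean $x$ and covariance $r^2$ times the identity. Comparison of densities gives

$$\gamma_{x,r}\le3^N\gamma_{y,\sqrt2\,r}\quad\text{if }|x-y|\le r\sqrt N,\qquad\qquad\operatorname{Unif}(Q)\le3^N\gamma_{z_Q,\rho}. \tag{13}$$

We also use Šidák's inequality [17]: centred jointly Gaussian variables satisfy $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$.

*Many accurate queries.* Let $a\in F\cap Q$. A query of margin greater than $10\rho_l$ contributes at least ten times as much to $W_{l-1}$ as to $W_l$. Such queries contribute at most $k/2$ to $W_l(I_l)$. Hence $I_l$ contains at least $k/2=4m$ distinct queries of margin at most $10\rho_l$. They are critical. By Lemma 1(d) we can select $\sigma^1,\dots,\sigma^m$ among them whose normalised vectors span a volume of at least $2^{-m}$. Let $\tau_i$ be a point of $G$ nearest to $\hat\sigma^i\cdot a$.

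*A substitute for the input.* Call $a'\in\mathbb R^N$ a *substitute* for $a$ if every query $\sigma$ in $I_l$ satisfies

$$|\hat\sigma\cdot(a'-a)|\le\tfrac12\max\{\mu_a(\sigma),\rho\}. \tag{14}$$

A standard Gaussian variable $\xi$ satisfies $\mathbb P(|\xi|\le1/(2\phi))\ge e^{-4\phi}$ for $0<\phi\le1$. For $\phi\le1/4$ this follows from Markov's inequality, and otherwise from $\mathbb P(|\xi|\le1/2)>1/e$. Apply it with $\phi=\min\{1,\rho/\mu_a(\sigma)\}$. By Šidák's inequality the substitutes have $\gamma_{a,\rho}$-measure at least $e^{-20k}\ge2^{-N}$. Put $\nu=\gamma_{z_Q,\sqrt2\rho}$, which does not depend on $a$. By (13),

$$\nu(\text{substitutes for }a)\ge6^{-N}. \tag{15}$$

For a substitute $a'$ and a query $\sigma$ in $I_l$, (14) has three consequences.

1. If $\mu_{a'}(\sigma)>\rho$, the answers for $a$ and $a'$ agree.
2. If $\mu_{a'}(\sigma)\le\rho$, then $\mu_a(\sigma)\le2\rho$ and $|\hat\sigma\cdot(a'-a)|\le\rho$. There are at most $10k$ distinct queries of this kind.
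3. If $\mu_a(\sigma)\le\rho/2$, then $\mu_{a'}(\sigma)\le\rho$. This applies to the selected queries and to those recorded in $H$.

*Replaying the run.* We define a decoder that knows $u$ and $H$, and receives a point $a'$ and a word $w$. It runs the algorithm from $u$ for at most $2T$ steps. A repeated query gets its earlier answer. A new query with $\mu_{a'}(\sigma)>\rho$ is answered using $a'$. For any other new query the decoder reads one letter of $w$.

The letter either says that the answer is the next entry of $H$, or names the answer among the values

$$\operatorname{fl}(x)\quad\text{with}\quad|x-\hat\sigma\cdot a'|\le\rho,\quad|\operatorname{fl}(x)|>\rho_l .$$

There are at most $2^b(d+1)+2$ such values, since $G$ has $2^bd$ points of modulus in $(\rho_l,\rho]$ and has spacing at least $2^{1-b}\rho$ beyond them. The letter also says whether the query is selected and, if so, which end of its rounding interval is $\tau_i$. An alphabet of $D$ letters is enough. We use words of length $10k$.

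The decoder stops when it has $m$ selected queries. If their normalised vectors span a volume of at least $2^{-m}$, it returns

$$K(a',w)=\{z\in\mathbb R^N:\ |\hat\sigma^i\cdot z-\tau_i|\le11\rho_l\ \text{ for }i=1,\dots,m\}.$$

In all other cases it returns the empty set. By 1–3, for each substitute $a'$ of $a$ some word makes the decoder follow the true run and recover the true $\sigma^i$ and $\tau_i$.

*Counting cubes.* For that word, $K(a',w)$ contains every $z$ with $|\hat\sigma^i\cdot(z-a)|\le\rho_l$ for all $i$. Šidák's inequality gives $\gamma_{a,\rho_l}(K)\ge2^{-N}$. By (13), $\gamma_{y,\sqrt2\rho_l}(K)\ge6^{-N}$ for every $y$ in the $l$-cube of $a$.

Let $\bar F$ be the union of the $l$-cubes that meet $F\cap Q$. Together with (15) we have shown

$$\mathbf 1_{\bar F}(y)\le36^N\int\nu(da')\sum_w\gamma_{y,\sqrt2\rho_l}\bigl(K(a',w)\bigr). \tag{16}$$

Average over $y\in Q$. By (13), the average of $\gamma_{y,\sqrt2\rho_l}$ is at most $3^N$ times an isotropic Gaussian measure with standard deviation at least $\rho$. Under such a measure $(\hat\sigma^i\cdot z)_{i\le m}$ has density at most $2^m(2\pi\rho^2)^{-m/2}$. So each $K(a',w)$ has measure at most $(18/q)^m$, and

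$$\frac{\operatorname{vol}\bar F}{\operatorname{vol}Q}\le108^N\,D^{10k}\,(18/q)^{k/8}.$$

Here $N\le11k/\delta$, $\log D=b+3+\log d$ and $\log q=d=C_0b$. For a large absolute constant $C_0$ the right side is at most $q^{-k/10}$. ∎

*Proof of Theorem 1.* Let $\eta=2^{-(1-\delta/2)N}$. By (10), $q^{-p}\le2^{-\delta N/8}$ and $\eta/\rho_p\le2^{1-\delta N/4}$. If $W_p([1,T])<k$, then fewer than $k$ distinct queries have margin at most $\rho_p$. By (9), the probability that this happens and the algorithm succeeds is $2^{-\Omega(N)}$.

If $W_p([1,T])\ge k$, Lemma 2 gives a node $u$ and a set $J$ of at least $p/4$ scales that are cheap at $u$. Take a union bound over $u$, over $J$ and over the sequences counted in (12). By Lemma 4 and (6), this case occurs with $a\in\Omega$ with probability at most

$$T2^S\cdot2^p\cdot D^{5kp}(2^bN^3)^{5k}\cdot q^{-kp/40}.$$

For large $C_0$ we have $D^5\le q^{1/80}$. The bound is then at most

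$$2^{S+2p}\,(2^bN^3)^{5k}\,2^{-dkp/80}.$$

Since $dkp\ge\delta^2N^2/88$, $S\le cN^2$ and $b\le cN$, this is $2^{-\Omega(N^2)}$ for small $c$. Adding $\mathbb P(\Omega^c)$ and decreasing $c$ if necessary completes the proof. ∎

## 6. Partial sums

Lemma 1(c) fails for partial sums. A family of $m$ low lying configurations has of order $m^2$ differences, all with small values, and their rank is at most $m$. For Theorem 2 we therefore count the rank of the queries, and pay for this with longer blocks of digits.

Let $C_1$ be a large integer constant depending on $L$, and put

$$j_0=0,\qquad k=\lceil100S/B\rceil,\qquad d=C_1k,\qquad p=\lfloor B/(2d)\rfloor. \tag{17}$$

The hypotheses of Theorem 2 give $100(b+\log N)\le k\le101cB/\log N$. For small $c$ we have $B/4\le dp\le B/2$, hence $p\ge B^2/(404C_1S)$ and $T\le2^{p/16}$.

Put $\lambda_l=2L\sqrt N\rho_l$. In this section $W_l(I)$ is the rank of the queries in $I$ that have margin at most $\lambda_l$. These functions also have the properties required in Lemma 2.

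**Lemma 5.** *Fix a node $u$ and a scale $l$. If $C_1$ is large enough, the set of $a$ for which $l$ is cheap at $u$ is $q^{-k/2}$-thin at scale $l$.*

*Proof.* Fix an $(l-1)$-cube $Q$ with centre $z_Q$. Call a query *open* if $\mu_{z_Q}(v)\le\lambda_{l-1}/2$. For $a\in Q$ we have $|\hat v\cdot(a-z_Q)|\le\lambda_{l-1}/4$. Hence a query that is not open has the same answer for $a$ and $z_Q$. An open query has $\mu_a\le\lambda_{l-1}$, and a query with $\mu_a\le\lambda_l$ is open.

Let $a\in Q$, and let $I$ be an initial segment of the run from $u$ that satisfies (7). The open queries in $I$ span a space $V$ of dimension at most $5k$. Choose a set $R$ of $5k$ coordinates such that the restriction $v\mapsto v_R$ is injective on $V$. There is then $y\in\mathbb R^R$ with $\hat v\cdot a=v_R\cdot y$ for all $v\in V$.

Consider the inequalities $w\cdot y\ge\tau$, where $w\in\{-L,\dots,L\}^R$ and $\tau\in G\cap[-N,N]$. Their number is at most $m_0=(2L+1)^{5k}2^bN^3$. By the usual bound on the cells of a hyperplane arrangement, they have at most $(m_0+1)^{5k}$ truth patterns as $y$ varies. The set $R$ and the pattern determine the answers to the open queries in $I$. They therefore allow us to replay $I$ without knowing $a$.

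By (7), $I$ contains independent queries $v^1,\dots,v^k$ with $|\hat v^i\cdot a-\tau_i|\le\lambda_l$ for some $\tau_i\in G\cap[-N,N]$. In the replay, $v^i$ is the first open query with restriction $v^i_R$. So $R$, the pattern and the $k$ pairs $(v^i_R,\tau_i)$ determine all the $v^i$. The number of these descriptions is at most $N^{5k}(m_0+1)^{6k}$.

Index the $l$-cubes in $Q$ by their positions $x\in\{0,\dots,q-1\}^N$. Given a description, the position $x$ of the cube containing $a$ has at most $6LN+1$ possible values of each integer $v^i\cdot x$. A system of $k$ independent linear equations has at most $q^{N-k}$ solutions $x$, because $N-k$ coordinates determine the rest (cf. [18]). The fraction of $l$-cubes in question is therefore at most

$$N^{5k}(m_0+1)^{6k}(6LN+1)^kq^{-k}\le2^{C_2k^2}q^{-k}.$$

Here $C_2$ depends only on $L$, since $k\ge b+\log N$. Take $C_1\ge2C_2$. ∎

*Proof of Theorem 2.* Apply (8) with $\eta=2^{-B}$ and $\rho_p\ge2^{-B/2}$. We have $kN^2(2L\sqrt N)^k\le N^k\le2^{B/4}$ for small $c$. So the probability of success with $W_p([1,T])<k$ is at most $3\cdot2^{-B/4}$.

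By Lemma 2, Lemma 5 and (6), the probability that $W_p([1,T])\ge k$ is at most

$$T2^S\cdot2^p\cdot q^{-kp/8}\le2^{S+2p-kB/32}\le2^{-S},$$

where we used $2p\le B\le S$ and $kB\ge100S$. The hypotheses force $B\ge(\log N)^2/c$, so the sum of the two bounds is at most $2^{-cB}$. ∎

## 7. Quadratic memory

An algorithm with enough memory can keep an estimate of the weights and look up the configurations that would be low lying if the estimate were exact. Their actual energies measure the error of the estimate, with fixed relative precision. This is iterative refinement, and it is close in spirit to margin based active learning [19]. It works because the low lying configurations point evenly in all directions orthogonal to the weight vector.

Let $x_1,\dots,x_{n-1}$ be independent and uniform in $[0,1)$, and let $x_n\in[-1,1]$ be fixed. Put $\varepsilon=n^42^{-n}$ and $f(s)=\max\{0,1-|s|/\varepsilon\}$. For $y\in\mathbb R^n$ define

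$$Z(y)=\sum_{\sigma\in\{\pm1\}^n}f(\sigma\cdot y),\qquad M(y)=\sum_{\sigma\in\{\pm1\}^n}f(\sigma\cdot y)\,\sigma\sigma^{\mathsf T}. \tag{18}$$

**Lemma 6.** *Let $Z_0=n^4/(\sqrt{2\pi}\,|x|)$. As $n\to\infty$, we have $Z(x)/Z_0\to1$ and $\|M(x)/Z_0-P_{x^\perp}\|\to0$ in probability, uniformly in $x_n$. Here $\|\cdot\|$ is the operator norm.*

*Proof.* Write $\operatorname{sinc}t=(\sin t)/t$. The Fourier transform of $f$ is $\tilde f(t)=\varepsilon\operatorname{sinc}^2(\varepsilon t/2)$. It lies between 0 and $\varepsilon$ and has integral $2\pi$. Fourier inversion gives

$$M_{ij}(x)=\frac{2^n}{\pi}\int_0^\infty\tilde f(t)\,\varphi_{ij}(t)\,dt, \tag{19}$$

where

$$\varphi_{ii}(t)=\prod_r\cos tx_r,\qquad\varphi_{ij}(t)=-\sin tx_i\,\sin tx_j\prod_{r\ne i,j}\cos tx_r\quad(i\ne j).$$

Each diagonal entry equals $Z(x)$. By the law of large numbers $|x|^2\sim n/3$, so $Z_0$ is of order $n^{7/2}$.

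For $t\le1$ we have $\tilde f(t)=\varepsilon(1+o(1))$ and $0\le\cos tx_r\le e^{-t^2x_r^2/2}$. Substitute $t=s/|x|$ and use dominated convergence. This part of (19) is $(1+o(1))Z_0$ for $i=j$, and $-(1+o(1))Z_0x_ix_j/|x|^2$ for $i\ne j$, uniformly in $i$ and $j$. After division by $Z_0$, the off-diagonal entries differ from those of $P_{x^\perp}$ by $o(1/n)$ and the diagonal entries by $o(1)$. The error in operator norm is $o(1)$.

For $t,s\ge1$, independence gives $|\mathbb E\,\varphi_{ij}(t)\varphi_{ij}(s)|\le\psi^{n-1}$, where

$$\psi=\tfrac12\bigl(|\operatorname{sinc}(t-s)|+|\operatorname{sinc}(t+s)|\bigr).$$

If $t+s\le n$, then $\psi\le3/4$. If $t+s>n$ and $|t-s|\le2$, then $\psi^{n-1}\le e\,2^{1-n}$. If $|t-s|>2$, then $\psi\le1/|t-s|$. The part $t\ge1$ of (19) therefore has second moment

$$O\bigl(4^n\varepsilon^2n^2(3/4)^n+2^n\varepsilon\bigr)=O(n^4).$$

The matrix of these parts has Frobenius norm $O(n^3)=o(Z_0)$ in probability. ∎

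*Proof of Theorem 3.* We first work with the $n$ weights $x$. Suppose that for each $\sigma\in\{\pm1\}^n$ we can look up a number $r_\sigma$ with

$$|r_\sigma-\sigma\cdot x|\le2^{-7}|\sigma\cdot x|+2^{-2n}. \tag{20}$$

Call a point $y\in[-1,1]^n\cap2^{-2n}\mathbb Z^n$ *regular* if

- $|y|/\sqrt{n/3}$ lies within $10^{-3}$ of 1,
- $Z(y)>0$ and $\|M(y)/Z(y)-P_{y^\perp}\|\le0.01$, and
- at most $n^6$ configurations have $|\sigma\cdot y|\le n\varepsilon$.

Let $x^*$ be $x$ rounded down to this grid. Rounding changes each entry of $M$ by at most $n^{-3}$. The expected number of configurations with $|\sigma\cdot x|\le2n\varepsilon$ is at most $4n^5$. By Lemma 6, with probability $1-o(1)$ the point $x^*$ is regular and $Z(x)>0$. We assume this from now on.

For $z\ne0$, let $\mathcal R(z)$ be a regular point at the smallest angle from $z$. Since $x^*$ is a candidate,

$$\angle(\mathcal R(z),x)\le2\angle(z,x)+\angle(x^*,x). \tag{21}$$

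*The first estimate.* Take the first $n$ columns of a Hadamard matrix whose order is a power of two in $[n,2n)$. The average of $\sigma\sigma^{\mathsf T}$ over the rows $\sigma$ is the identity. By (20), the average $z$ of $r_\sigma\sigma$ satisfies $|z-x|\le2^{-7}|x|+\varepsilon$. By (21), $y=\mathcal R(z)$ makes an angle of at most $1/20$ with $x$.

*Refinement.* Let $y$ be regular, with $\theta=\angle(y,x)\le1/20$. Write $x=\alpha y+w$ with $w\perp y$. Then $0.99\le\alpha\le1.01$ and $|w|\le\theta|x|$. Let $\langle\cdot\rangle$ denote the average over $\sigma$ with weights $f(\sigma\cdot y)/Z(y)$. With at most $n^6$ queries we compute

$$\tilde w=\langle r_\sigma\sigma\rangle .$$

For the configurations involved, $r_\sigma=\sigma\cdot w+e_\sigma$ with $|e_\sigma|\le2^{-7}|\sigma\cdot w|+2\varepsilon$. Regularity and the Cauchy–Schwarz inequality give

$$|\langle(\sigma\cdot w)\sigma\rangle-w|\le0.01|w|,\qquad\langle(\sigma\cdot w)^2\rangle\le1.01|w|^2,\qquad|\langle e_\sigma\sigma\rangle|^2\le1.01\langle e_\sigma^2\rangle .$$

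Hence $|\tilde w-w|\le0.02|w|+3\varepsilon$. This bound and the one for the first estimate still hold if all sums are accumulated with $3n$ binary places.

The vector $z=y+\tilde w$ is within $0.031|w|+3\varepsilon$ of $x/\alpha$, so $\angle(z,x)\le\theta/10+5\varepsilon/|x|$. Replace $y$ by $\mathcal R(z)$. By (21), the new angle is at most $\theta/5+11\varepsilon/|x|$. After $n$ rounds we have $|w|\le15\varepsilon$.

*The last step.* Every configuration with $|\sigma\cdot x|\le\varepsilon$ now has

$$|\sigma\cdot y|\le(1+15\sqrt n)\,\varepsilon/\alpha\le n\varepsilon .$$

Since $Z(x)>0$, the ground state of $x$ is such a configuration. Query the at most $n^6$ configurations with $|\sigma\cdot y|\le n\varepsilon$, and keep one with the smallest $|r_\sigma|$. By (20) it satisfies

$$|\sigma\cdot x|\le1.016\min_{\sigma'}|\sigma'\cdot x|+3\cdot2^{-2n}\le2\varepsilon. \tag{22}$$

Between queries we store only $y$, one running vector sum, a counter, and the best configuration with its value. This takes $O(n^2)$ bits. There are $O(n^7)$ queries.

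*The original instance.* For $n=N$ take $x=a$. Then (20) follows from (2) with $b\ge8$. A union bound gives $E_1\ge2^{-3N/2}$ with probability $1-o(1)$, so (22) yields $E(\sigma)\le1.02E_1$.

For $n<N$ put $x_i=a_i$ for $i<n$, and tie the remaining spins together to form one weight

$$x_n=\sum_{i=n}^{j}a_i-\sum_{i=j+1}^Na_i .$$

As $j$ runs from $n-1$ to $N$, this sum changes sign in steps of at most 2. So $|x_n|\le1$ for some $j$, and the first such $j$ is independent of $a_1,\dots,a_{n-1}$. Each query to the reduced instance is a configuration of the original one, and (20) holds.

Run the procedure for every $j$, abandoning a run if a step is undefined or some $|r_\sigma|$ exceeds $2n$, and keep the result with the smallest $|r_\sigma|$. This needs $O(n+\log N)=O(n)$ further bits and $O(Nn^7)$ queries in all. By (20) and (22), the output has $E(\sigma)\le3\varepsilon/\sqrt N\le n^42^{-n}$. ∎

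## 8. Conclusions and outlook

The rounded energies of the random NPP do contain a relation between geometry and energy that leads to the ground state after polynomially many look-ups. Using it takes a memory of order $N^2$ bits, the order of the number of relevant digits in the instance. Below a small constant times $N^2$, every table algorithm needs exponentially many look-ups at fixed precision. The general position of the low lying configurations, a strong form of the local REM picture, is what makes this bound exponential. In this sense the explanation proposed in [2] is correct for heuristics with small memory.

Our lower bounds do not apply to algorithms that can read arbitrary digits of the weights. They also do not locate the threshold for polynomial time, since free computation between queries allows energies far below that of the differencing method.

Three questions remain open within the model. We do not know whether a memory of $cN^2$ bits forces exponential time when exact comparisons of partial sums are allowed; Theorem 2 gives a bound that weakens as the memory grows. We do not know whether Theorem 1 extends from energies near the ground state to $2^{-\kappa N}$ for every $\kappa>0$. Finally, our constants are very small, and the true exponential rate for algorithms with $o(N^2)$ bits is unknown.

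## References

[1] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613.

[2] H. Bauke, S. Franz and S. Mertens, Number partitioning as random energy model, J. Stat. Mech. (2004) P04003; arXiv:cond-mat/0402010.

[3] C. Borgs, J. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, Random Structures Algorithms 19 (2001) 247.

[4] C. Borgs, J. Chayes, S. Mertens and C. Nair, Proof of the local REM conjecture for number partitioning, I and II, arXiv:cond-mat/0501760 and arXiv:cond-mat/0508600.

[5] N. Karmarkar and R. M. Karp, The differencing method of set partitioning, Technical Report UCB/CSD 82/113, University of California, Berkeley (1982).

[6] D. Gamarnik and E. C. Kızıldağ, Algorithmic obstructions in the random number partitioning problem, arXiv:2103.01369.

[7] R. Mallarapu and M. Sellke, Strong low degree hardness for the number partitioning problem, arXiv:2505.20607.

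[8] N. Vafa and V. Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices, Proc. STOC 2025.

[9] F. Meyer auf der Heide, A polynomial linear search algorithm for the $n$-dimensional knapsack problem, J. ACM 31 (1984) 668.

[10] D. M. Kane, S. Lovett and S. Moran, Near-optimal linear decision trees for $k$-SUM and related problems, arXiv:1705.01720.

[11] R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, arXiv:1602.05161.

[12] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, Proc. COLT 2022.

[13] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720.

[14] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320.

[15] A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J. Comput. 11 (1982) 287.

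[16] R. E. Korf, A complete anytime algorithm for number partitioning, Artificial Intelligence 106 (1998) 181.

[17] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626.

[18] A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, J. Combin. Theory Ser. A 47 (1988) 124.

[19] M.-F. Balcan, A. Broder and T. Zhang, Margin based active learning, Proc. COLT 2007.
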